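\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\Sph}{\mathbb{S}^{D-1}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\fstar}{f^{\star}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\ip}[1]{\langle #1\rangle}
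\newcommand{\Fr}{\mathrm{F}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}

\title{GD-trained Shallow ReLU Networks Adapt to the\\ Intrinsic Dimension of the Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When inputs in $\R^D$ lie on a set of Minkowski dimension $d \ll D$, empirical risk minimizers over suitably designed deep networks learn $\beta$-H\"older functions at the rate $n^{-2\beta/(2\beta+d)}$, up to logarithms.
We determine when Gradient Descent (GD) on a wide shallow ReLU network does the same.
With Gaussian initialization, polynomial width, and early stopping as the only regularization, it attains this minimax rate for every $\beta < (d+1)/2$ and every distribution on such a set.
No manifold structure or density is needed.
The width and the number of steps do not depend on $D$.
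The prefactor in the bound is a constant for sets of bounded doubling dimension, and it is at most polylogarithmic in $n$ however large $D$ is.
The threshold is sharp: for $\beta > (d+1)/2$ the worst-case excess risk is of exact order $n^{-(d+1)/(2d+1)}$, even with oracle stopping.
The main tool is an approximation theorem for the Neural Tangent Kernel that is free of the ambient dimension, which we prove using nested random hyperplane partitions.
\end{abstract}

\section{Introduction}
\label{sec:intro}
We study regression with inputs that live in a large space but occupy a small part of it.
The training sample $(x_i,y_i)_{i=1}^n$ is i.i.d.
The inputs follow an unknown distribution $P_X$ carried by an unknown subset $\sX$ of the unit sphere $\Sph \subset \R^D$, and the targets satisfy
\[
  y_i = \fstar(x_i) + \ve_i~, \qquad \E[\ve_i \mid x_i] = 0~, \qquad |y_i| \le 1~.
\]
The regression function $\fstar$ is $\beta$-H\"older, where $\beta=1$ means Lipschitz.
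The set $\sX$ has \emph{intrinsic dimension} $d$ in the sense of Minkowski: it can be covered by $O(\delta^{-d})$ sets of diameter $\delta$.
It may be a manifold, a union of manifolds, a fractal, or the range of a Lipschitz generative model, and $d$ need not be an integer.

The predictor is a shallow ReLU network with biases,
\[
  f_\theta(x) = \sum_{k=1}^m u_k \ip{w_k, \tx}_+~, \qquad \tx = (x,1)~, \qquad \theta = (w_1,\dots,w_m) \in \R^{(D+1)m}~.
\]
Algorithm~\ref{alg:GD} fits its hidden layer by Gradient Descent (GD) on the empirical risk $\hat L(\theta) = \frac{1}{2n}\sum_i (f_\theta(x_i)-y_i)^2$.
We write $f_t = f_{\theta_t}$.
At test time, predictions are clipped to the range of the targets, $[f] = \max\{-1,\min\{1,f\}\}$, and their quality is measured by the \emph{excess risk}
\[
  \|[f_t]-\fstar\|_2^2 = \int ([f_t](x)-\fstar(x))^2 \, dP_X(x)~.
\]
The minimax rate of this problem is $n^{-\frac{2\beta}{2\beta+d}}$ (see Proposition~\ref{prop:minimax}).
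Algorithm~\ref{alg:GD} has no bandwidth and makes no attempt to find $\sX$.
We ask whether it attains this rate nevertheless.

\begin{algorithm}
\caption{GD for a shallow ReLU network with biases.}\label{alg:GD}
\KwData{Training sample, number of steps $T$, step size $\eta \in (0,1]$, even width $m$.}
\KwResult{Predictors $f_0,\dots,f_T$, where $f_0 = 0$.}
For $k \le m/2$, draw $w_{0,k}$ independently from the standard Gaussian on $\R^{D+1}$\;
For $k \le m/2$, set $w_{0,k+m/2} = w_{0,k}$, $u_k = 1/\sqrt m$, and $u_{k+m/2} = -1/\sqrt m$\;
\For{$t=0,\dots,T-1$}{
  $\theta_{t+1} \gets \theta_t - \eta \nabla \hat L(\theta_t)$, with the derivative of $a \mapsto a_+$ taken to be $\ind{a>0}$\;
}
\end{algorithm}

\paragraph{Prior work.}
Low intrinsic dimension is a standard explanation for the success of neural networks on high-dimensional data.
\citet{chen2022} and \citet{schmidthieber2019} proved that deep ReLU networks attain the rate $n^{-2\beta/(2\beta+d)}$, up to logarithms, on smooth manifolds.
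\citet{nakada2020} needed only a bound on the Minkowski dimension.
Later work treated approximately low-dimensional inputs, made the dependence on $D$ polynomial, and sharpened the approximation bounds \citep{jiao2023,zhang2023,nagler2026}.
The statistical guarantees in this literature are for global minimizers of a non-convex empirical risk, over a class of networks whose size is tuned to $(n,d,\beta)$.
They leave open whether a network trained by GD adapts to the Minkowski dimension.

Rates for GD are available through the Neural Tangent Kernel (NTK) approximation \citep{jacot2018,du2019}, which compares a wide network with a predictor in a reproducing kernel Hilbert space (RKHS) $\sH$.
Typically $\fstar$ is assumed to lie in a fixed ball of $\sH$, and the rate comes from the spectrum of the kernel on the whole sphere or from an assumed eigenvalue decay \citep{hu2021,yang2024}.
\citet{ks2022} proposed a way to reach Lipschitz functions outside $\sH$, and it is the starting point of this paper.
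They replace $\fstar$ by a uniform approximant of large RKHS norm, analyze GD on virtual targets generated by the approximant, and trade its norm against its accuracy.
Their approximant comes from a theorem of \citet{bach2017}, which is proved with spherical harmonics, so their rates depend on the ambient dimension.
They do not consider low-dimensional inputs.

\subsection{Our contribution}
Let $s = \min\{\beta, (d+1)/2\}$.
We show in Theorem~\ref{thm:upper} that after about $\eta^{-1} n^{(d+1)/(2s+d)}$ steps, a network of width polynomial in $n$ satisfies
\begin{equation}
  \label{eq:rate}
  \E\|[f_t]-\fstar\|_2^2 \le C M^{6\beta}\, n^{-\frac{2s}{2s+d}}~,
  \qquad M = \min\{\Delta\ln(e\Delta),\ \ln(en)\}~,
\end{equation}
with an additional factor $\ln^2 n$ at the single value $\beta = (d+1)/2$.
Here $\Delta \le 4D$ is the doubling dimension of $\sX$, and $C$ does not depend on $D$.

For $\beta < (d+1)/2$, which includes Lipschitz functions whenever $d>1$, this is the minimax rate.
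If $\Delta$ is bounded, the bound contains neither $D$ nor a logarithm.
For an arbitrary set of Minkowski dimension $d$, the prefactor is at most polynomial in $D$ and, at the same time, at most polylogarithmic in $n$.
To our knowledge this is the first minimax guarantee for GD-trained networks under a Minkowski dimension assumption.

\paragraph{The threshold $(d+1)/2$ is sharp.}
Theorem~\ref{thm:saturation} exhibits problems with a \emph{linear} regression function on which every iterate has excess risk at least of order $n^{-(d+1)/(2d+1)}$.
Hence, for fixed $D \ge d+2$, the exponent in \eqref{eq:rate} is the exact worst-case exponent of Algorithm~\ref{alg:GD} at large width, for every $\beta$ and $d$.
Some saturation is unavoidable in any guarantee that is uniform in $D$: no estimator can then exploit more than $(d+2)/2$ derivatives (Proposition~\ref{prop:minimax}).

\paragraph{Approximation without the ambient dimension.}
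The main technical result is Theorem~\ref{thm:approx}.
For $\beta<(d+1)/2$ it says that, up to powers of $M$, a H\"older function on a $d$-dimensional set is within $r^\beta$ of an element of $\sH$ with squared norm $r^{2\beta-d-1}$.
Harmonic analysis is not available on $\sX$, and smooth partitions of unity in $\R^D$ bring constants that grow rapidly with $D$.
We instead average piecewise polynomials over random partitions.

\paragraph{Empirical stopping rule.}
Stopping on a validation sample attains \eqref{eq:rate} without knowledge of $\sX$, $d$, or $\beta$ (Corollary~\ref{cor:holdout}).

\subsection{Related work}
Local estimators have long been known to adapt to intrinsic dimension.
Examples are local polynomials on manifolds \citep{bickel2007}, nearest neighbors \citep{kpotufe2011}, and random projection trees \citep{kpotufe2012}.
\citet{hamm2021} obtained near-minimax rates under a Minkowski dimension assumption for ridge regression with a Gaussian kernel whose bandwidth shrinks with $n$.
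Each of these methods has a spatial scale that can be tuned, whereas the NTK is a fixed kernel.

The NTK of a ReLU network has the same RKHS as the Laplace kernel \citep{geifman2020,chenxu2021,bietti2021}.
For fixed kernels of this type, intrinsic rates are known on \emph{smooth manifolds} through trace theorems for Sobolev spaces \citep{fuselier2012,rosa2023}.
For general sets, \citet{takhanov2026} relates the spectrum of a kernel to Kolmogorov widths and the Minkowski dimension, and bounds the excess risk of norm-constrained kernel regression.
Lemma~\ref{lem:spectrum}(i) is an argument of the same kind.
Such bounds control estimation within an RKHS ball, but do not say how large a ball a H\"older function requires.

The representation of Laplace-type kernels by random partitions appears in the random binning features of \citet{rahimi2007}, the Mondrian kernel of \citet{balog2016}, and the work of \citet{oreilly2022}.
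\citet{plan2014} control the cells of a random hyperplane tessellation through the Gaussian width of the underlying set.
We combine these two ideas across scales to bound norms in one fixed RKHS.

\subsection{Additional discussion, limitations, and future directions}
\paragraph{The kernel regime.}
We use width of order $n^7\ln n$ for $\beta \ge 1/2$ and have not tried to reduce it.
The upper bound shows that adaptation to intrinsic dimension does not require feature learning.
The lower bound concerns the same wide networks, and narrower networks might not saturate.
It is also a worst-case statement, and does not exclude faster rates for smooth densities on smooth manifolds.

\paragraph{Remaining gaps.}
We do not know the best power of $M$ in \eqref{eq:rate}, or whether a logarithm is necessary at $\beta=(d+1)/2$.
For $\beta>1$ we measure derivatives in the Euclidean (Frobenius) norm.
If only individual partial derivatives are bounded, the H\"older constant itself may grow polynomially with $D$.

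\subsection{Organization}
Section~\ref{sec:defs} fixes notation and Section~\ref{sec:sketch} explains the argument for Lipschitz functions.
Section~\ref{sec:main} states the results, and Section~\ref{sec:examples} treats validation and examples.
Proofs are in Section~\ref{sec:proofs} and Appendix~\ref{app:minor}.

\section{Definitions and notation}
\label{sec:defs}
The Euclidean norm is $\|\cdot\|$, and the Frobenius norm of a tensor is $\|\cdot\|_{\Fr}$.
For a vector $v\in\R^n$ we put $\|v\|_n^2=\frac1n\sum_i v_i^2$, and for a function $f$ we put $\|f\|_n^2 = \frac1n\sum_i f(x_i)^2$.

Let $N(\delta)$ be the least number of sets of diameter at most $\delta$ that cover $\sX$.
The \emph{doubling dimension} of $\sX$ is the least $\Delta\ge1$ such that every subset of $\sX$ can be split into at most $2^\Delta$ sets of at most half its diameter.
A volume argument gives $\Delta \le 4D$.
By iteration, a subset of diameter at most $\rho$ can be split into at most $(2\rho/\delta)^\Delta$ sets of diameter at most $\delta$, for any $\delta\le\rho$.

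For $\beta>0$ let $\ell = \lceil\beta\rceil-1$.
The H\"older class $\sC(\beta,\Lambda)$ consists of the $\ell$ times differentiable functions on the closed unit ball of $\R^D$ with
\[
  \|\nabla^a f(x)\|_{\Fr} \le \Lambda \quad (0\le a \le \ell)~, \qquad
  \|\nabla^\ell f(x)-\nabla^\ell f(x')\|_{\Fr} \le \Lambda\|x-x'\|^{\beta-\ell}~.
\]
If $p_z$ is the Taylor polynomial of degree $\ell$ of such an $f$ at $z$, then Taylor's theorem gives
\begin{equation}
  \label{eq:taylor}
  \|\nabla^a f(x)-\nabla^a p_z(x)\|_{\Fr} \le \Lambda\|x-z\|^{\beta-a} \qquad (0\le a\le\ell)~.
\end{equation}

Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $\beta$ and on the numbers $d,V$ of Assumption~\ref{ass:inputs}.
They may change from line to line.

\subsection{Basics of reproducing kernel Hilbert spaces}
All kernels are positive semi-definite (PSD), and $k\preceq k'$ means that $k'-k$ is PSD.
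For a function $g$ on a finite set $Z$, let $\|g\|_k\in[0,\infty]$ be the least $R$ such that
\[
  \Big(\sum_{x\in Z} \alpha_x g(x)\Big)^2 \le R^2 \sum_{x,x'\in Z}\alpha_x\alpha_{x'}k(x,x') \qquad \text{for all } \alpha\in\R^Z~.
\]
This is the smallest norm of a function in the RKHS of $k$ that agrees with $g$ on $Z$.
We use three standard facts, which follow from the definition, the Cauchy--Schwarz inequality, and the Schur product theorem.
\begin{itemize}
\item[(R1)] If $k\preceq \gamma k'$, then $\|g\|_{k'}^2\le \gamma\|g\|_k^2$, and the pointwise powers satisfy $k^a\preceq \gamma^a (k')^a$.
\item[(R2)] Let $\sP$ be a partition of $Z$ and $k_{\sP}(x,x') = \ind{x,x' \text{ lie in the same cell}}$. Then $\|g\|_{k_{\sP}k}^2 = \sum_{Q\in\sP}\|g|_Q\|_k^2$.
\item[(R3)] If the pair $(g,k)$ is random and takes finitely many values, then $\|\E g\|_{\E k}^2\le\E\|g\|_k^2$.
\end{itemize}
The Laplace kernel with parameter $\tau>0$ is $k_\tau(x,x') = e^{-\tau\|x-x'\|}$.

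\section{Sketch of the Analysis}
\label{sec:sketch}
Take $\beta=1$ and $d>1$, and ignore powers of $M$.
The outer argument follows the plan of \citet{ks2022}, though we prove each step in the form needed here.
First, the network stays close to the iterate $h_t$ of GD in $\sH$.
On a low-dimensional set the kernel matrix may be singular, so we compare the two over a finite horizon and never use its smallest eigenvalue.

Next, for any $g\in\sH$, we split the targets into the virtual targets $g(x_i)+\ve_i$ and the remainder $\fstar(x_i)-g(x_i)$.
GD in $\sH$ is linear in the targets and does not amplify the remainder on the sample.
With $\lambda = 1/(\eta t)$ this gives
\[
  \|h_t-\fstar\|_n^2 \lesssim \|g-\fstar\|_n^2 + \lambda\|g\|_{\sH}^2 + \frac{\sN(\lambda)}{n}~,
\]
where $\sN(\lambda)$ is the effective dimension of the kernel matrix.
For $\lambda=r^{d+1}$, a cover of $\sX$ at scale $r$ shows that $\sN(\lambda)\lesssim r^{-d}$.

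It remains to find $g$.
Cut $\R^D$ by a Poisson process of hyperplanes with intensity $\tau$.
Two points fall in the same cell with probability exactly $k_\tau(x,x')$, and $k_\tau$ is dominated by a multiple $O(\tau)$ of the NTK.
Therefore, if a random function takes the value $a_Q$ on each cell $Q$, then its \emph{expectation} has squared RKHS norm at most of order $\tau\E\sum_Q a_Q^2$.
Only cells that meet $\sX$ count.
There are about $\tau^d$ of them, and their intersections with $\sX$ have diameter about $1/\tau$, whatever $D$ is.

Now let $\tau$ run through $1,2,4,\dots,1/r$ by adding hyperplanes, and approximate $\fstar$ by a constant on each cell.
Consecutive approximations differ by about $1/\tau$, so their expected difference has squared norm of order $\tau\cdot\tau^d\cdot\tau^{-2}$.
Summing the differences gives $g$ with error $r$ and $\|g\|_{\sH}^2\lesssim r^{1-d}$.
The total error is then of order $r^2+r^{-d}/n$, which is $n^{-2/(2+d)}$ for the best $r$.
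For $\beta>1$ we replace the constants by Taylor polynomials.

\section{Main results}
\label{sec:main}
We first record what we need to know about the kernel.

\begin{proposition}[Kernel of the network]
\label{prop:kernel}
For $x,x'\in\Sph$ and a standard Gaussian $w\in\R^{D+1}$, define the NTK by
$\kappa(x,x') = \ip{\tx,\tx'}\,\P(\ip{w,\tx}>0,\ \ip{w,\tx'}>0)$, and let $\sH$ be its RKHS. Then:
\begin{itemize}
\item[(i)] $\kappa(x,x)=1$ and $\|\kappa(x,\cdot)-\kappa(x',\cdot)\|_{\sH}^2\le 2\|x-x'\|$.
\item[(ii)] There is an absolute constant $C$ such that $k_\tau\preceq C\tau\kappa$ on $\Sph$ for all $\tau\ge1$ and all $D$.
\end{itemize}
\end{proposition}

\begin{assumption}[Intrinsic dimension at resolution $r$]
\label{ass:inputs}
There are $d>0$ and $V\ge1$ such that $N(\delta)\le V\delta^{-d}$ for all $\delta\in[r,1]$.
\end{assumption}
This holds at all resolutions $r\in(0,1]$, with a single $V$, whenever $d$ exceeds the upper Minkowski dimension of $\sX$.
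For a compact manifold it holds with $d$ equal to the dimension.

\begin{assumption}[Regression function]
\label{ass:target}
The function $\fstar$ agrees on $\sX$ with a member of $\sC(\beta,\Lambda)$.
\end{assumption}

\begin{assumption}[Network width]
\label{ass:width}
We have $\eta T\ge1$ and $m\ge 3\cdot10^4\,(\eta T)^6\, n\ln(en)$.
\end{assumption}

Throughout, we use the notation
\[
  s=\min\Big\{\beta,\frac{d+1}{2}\Big\}~, \quad
  M=\min\{\Delta\ln(e\Delta),\ \ln(en)\}~, \quad
  \chi(r)=\begin{cases}\ln^2(e/r) & \text{if } \beta=\frac{d+1}{2},\\ 1&\text{otherwise.}\end{cases}
\]

\subsection{Upper bounds}
\begin{theorem}
\label{thm:upper}
Let $r_n=n^{-1/(2s+d)}$ and $T_n=\lceil \eta^{-1}r_n^{-(d+1)}\rceil$.
Suppose that Assumption~\ref{ass:inputs} holds at resolution $r_n$, that Assumptions~\ref{ass:target} and~\ref{ass:width} hold, and that $T\ge T_n$.
Then
\[
  \E\|[f_{T_n}]-\fstar\|_2^2 \le C(1+\Lambda^2)\,M^{6\beta}\,\chi(r_n)\; n^{-\frac{2s}{2s+d}}~,
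\]
where the expectation is over the sample and the initialization, and $C$ depends only on $(d,V,\beta)$.
\end{theorem}

The proof, in Section~\ref{sec:proof-upper}, rests on the following approximation theorem, which is proved in Section~\ref{sec:proof-approx}.

\begin{theorem}
\label{thm:approx}
Suppose that Assumption~\ref{ass:inputs} holds at resolution $r\in(0,1]$.
For every $f\in\sC(\beta,\Lambda)$ and every $Z\subset\sX$ with at most $n$ points, there is $g\in\sH$ with
\[
  \max_{x\in Z}(g(x)-f(x))^2 + r^{d+1}\|g\|_{\sH}^2 \le C\Lambda^2 M^{6\beta}\chi(r)\,r^{2s}~.
\]
\end{theorem}

In both theorems the proof gives the exponent $3\beta+5\ell/2$ in place of $6\beta$.
For Lipschitz functions the prefactor is therefore $M^3$.

\subsection{Lower bounds}
The next theorem, proved in Section~\ref{sec:proof-saturation}, shows that the cap on $s$ is a property of the algorithm.
The minimum over $t$ is inside the expectation, so the bound applies to every stopping rule.

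\begin{theorem}
\label{thm:saturation}
Let $0<d\le D-2$.
There are $V,c,n_0$, depending only on $(d,D)$, with the following property.
For each $n\ge n_0$ there is a distribution that satisfies Assumption~\ref{ass:inputs} at all resolutions and has the linear regression function $\fstar(x)=\frac12\ip{e_D,x}$, such that for all $(\eta,T,m)$ obeying Assumption~\ref{ass:width},
\[
  \E\min_{0\le t\le T}\|[f_t]-\fstar\|_2^2\ge c\,n^{-\frac{d+1}{2d+1}}~.
\]
\end{theorem}

This regression function belongs to $\sC(\beta,1)$ for every $\beta$.
For comparison, we give two limits that apply to all estimators.
The first is classical, and both are proved in Appendix~\ref{app:minor}.

\begin{proposition}
\label{prop:minimax}
Consider the distributions that satisfy Assumption~\ref{ass:inputs} at all resolutions and Assumption~\ref{ass:target} with $\Lambda=1$.
For all large $n$, the minimax expected excess risk over these distributions is at least
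\begin{itemize}
\item[(i)] $c\,n^{-\frac{2\beta}{2\beta+d}}$ if $D\ge d+2$, for suitable $V,c$ depending only on $(d,D,\beta)$;
\item[(ii)] $c\,n^{-\frac{d+2}{2d+2}}$ for every $\beta$ if $D\ge n$, for suitable $V,c$ depending only on $d$.
\end{itemize}
\end{proposition}

\section{Implications for a concrete stopping rule and concrete inputs}
\label{sec:examples}
\subsection{Stopping by validation}
\begin{corollary}
\label{cor:holdout}
Let $\hat t\in\{0,\dots,T\}$ minimize the squared error of $[f_t]$ on an independent validation sample of size $n$.
Under the conditions of Theorem~\ref{thm:upper},
\[
  \E\|[f_{\hat t}]-\fstar\|_2^2 \le C(1+\Lambda^2)M^{6\beta}\chi(r_n)\,n^{-\frac{2s}{2s+d}} + \frac{C\ln(eT)}{n}~.
\]
\end{corollary}
\begin{proof}
Condition on the training sample and the initialization.
For targets and $T+1$ candidates bounded by one, the expected excess risk of hold-out selection is at most twice that of the best candidate plus $C(1+\ln(T+1))/n$ \citep[Theorem 7.1]{gyorfi2002}.
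Compare with the candidate $t=T_n$.
\end{proof}
For $\beta\ge1/2$ and $\eta=1$ we have $T_n\le n$.
So one choice, $\eta=1$, $T=n$, and $m$ of order $n^7\ln n$, serves all $d>0$ and all $\beta\ge1/2$.
Its running time is polynomial in $n$ and linear in $D$.

\subsection{Examples of inputs}
Let $\fstar$ be Lipschitz and let $d\ge2$ be an integer.
\begin{itemize}
\item Suppose that $\sX$ is a finite union of bi-Lipschitz images of $[0,1]^d$.
Then $V$ and $\Delta$ are bounded in terms of $d$, the bi-Lipschitz constants, and the number of images.
The excess risk is $O(n^{-2/(2+d)})$, uniformly over $D$ and $P_X$.
\item Suppose that $x=G(z)$, where $G$ is Lipschitz and $z$ has any distribution on $[0,1]^d$.
The map need not be smooth or injective.
The excess risk is $O(n^{-2/(2+d)}\ln^3 n)$, uniformly over $D$.
\item The last bound still holds if each input is perturbed on the sphere by at most $r_n/4$, in any direction.
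This only multiplies $V$ by $2^d$ at resolution $r_n$.
\end{itemize}

\section{Proofs}
\label{sec:proofs}
Sections~\ref{sec:proof-kernel} and~\ref{sec:coupling} treat the kernel and its relation to the network.
Section~\ref{sec:proof-approx} proves the approximation theorem, and the last two subsections prove the risk bounds.

\subsection{Some facts about the kernel}
\label{sec:proof-kernel}
\begin{proof}[Proof of Proposition~\ref{prop:kernel}]
Let $\xi=\frac12\ip{\tx,\tx'}=1-\frac14\|x-x'\|^2\in[0,1]$, and let $\vartheta=\arccos\xi$ be the angle between $\tx$ and $\tx'$.
The probability in the definition of $\kappa$ is the PSD kernel
\[
  \kappa_0=\frac{\pi-\vartheta}{2\pi}=\frac14+\frac{\arcsin\xi}{2\pi}~.
\]
Thus $\kappa=\xi(1-\vartheta/\pi)$.
We have $1-\xi\le\frac12\|x-x'\|$ and $\vartheta\le\frac\pi2\|x-x'\|$.
Hence $2-2\kappa\le2(1-\xi+\vartheta/\pi)\le2\|x-x'\|$, which proves (i).

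For (ii), note that $\kappa=2\xi\kappa_0$, and also $\kappa=\kappa_0+\ip{x,x'}\kappa_0\succeq\kappa_0$.
The coefficient of $\xi^{2j+1}$ in $\arcsin\xi$ is $\binom{2j}{j}4^{-j}/(2j+1)\ge c(j+1)^{-3/2}$, and every power of $\xi$ is a PSD kernel.
Therefore
\[
  \kappa\succeq\tfrac12(1+\xi)\kappa_0\succeq c\sum_{j\ge0}(j+1)^{-3/2}\xi^j~.
\]
On the other hand, the Laplace kernel is a mixture of Gaussian kernels:
\begin{equation}
  \label{eq:mixture}
  k_\tau(x,x')=\frac{\tau}{2\sqrt\pi}\int_0^\infty e^{-t\|x-x'\|^2}\,t^{-3/2}e^{-\tau^2/(4t)}\,dt~.
\end{equation}
Comparing the mixing densities gives $k_\tau\preceq\tau k_1$ for $\tau\ge1$.
Now insert $e^{-t\|x-x'\|^2}=e^{-4t}\sum_j(4t\xi)^j/j!$ into \eqref{eq:mixture}.
This shows that $k_1=\sum_jb_j\xi^j$, where $b_0\le1$ and $0\le b_j\le\Gamma(j-\frac12)/(\sqrt\pi\,j!)\le Cj^{-3/2}$ for $j\ge1$.
So $k_1\preceq C\kappa$, and all the constants are absolute.
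\end{proof}

Let $K$ be the matrix with entries $\kappa(x_i,x_j)/n$.
Its eigenvalues lie in $[0,1]$.
For a target vector $v\in\R^n$, GD in $\sH$ is the recursion
\[
  h^v_0=0~,\qquad h^v_{t+1}=h^v_t-\frac\eta n\sum_{i=1}^n(h^v_t(x_i)-v_i)\,\kappa(x_i,\cdot)~,
\]
and we write $h_t=h_t^y$.
We recall its usual spectral description \citep[see][]{raskutti2014}.
Put
\[
  \psi_t(\mu)=\eta\sum_{j<t}(1-\eta\mu)^j\le\eta t~,\qquad
  \varphi_t(\mu)=\mu\psi_t(\mu)=1-(1-\eta\mu)^t\le\min\{1,\eta t\mu\}~.
\]
By induction, $h_t^v=\frac1n\sum_i(\psi_t(K)v)_i\,\kappa(x_i,\cdot)$.
Hence
\begin{equation}
  \label{eq:filter}
  (h_t^v(x_i))_{i=1}^n=\varphi_t(K)v~,\qquad \|h_t^v\|_{\sH}^2=\tfrac1n\,v^\top\varphi_t(K)\psi_t(K)v~.
\end{equation}

\subsection{Coupling results}
\label{sec:coupling}
The next lemma uses the counting of activation changes from \citet{du2019}.

\begin{lemma}
\label{lem:coupling}
Under Assumption~\ref{ass:width}, $\E\max_{t\le T}\|[f_t]-[h_t]\|_2^2\le2/n$.
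\end{lemma}
\begin{proof}
Fix the sample and a test input $x_0\in\Sph$.
Put $S=\eta T$ and $\zeta=1/(40S^2\sqrt n)$.
Assumption~\ref{ass:width} gives $4S/\sqrt m\le\zeta$ and $m\zeta^2\ge18\ln(en)$.
For $0\le i\le n$ let $U_i=\{k:|\ip{w_{0,k},\tx_i}|\le\zeta\}$.
Each $k$ belongs to $U_i$ with probability at most $\zeta$.
Apply Hoeffding's inequality to the $m/2$ independent neurons.
Outside an event of probability at most $4(n+1)^2e^{-m\zeta^2}\le1/(4n)$, we have for all $0\le i,j\le n$
\begin{equation}
  \label{eq:init}
  |U_i|\le2\zeta m~,\qquad
  \Big|\frac1m\sum_k\ind{\ip{w_{0,k},\tx_i}>0,\ \ip{w_{0,k},\tx_j}>0}-\kappa_0(x_i,x_j)\Big|\le\zeta~.
\end{equation}

Assume \eqref{eq:init}.
We show by induction that the residuals $e_t=(f_t(x_j)-y_j)_{j=1}^n$ satisfy $\|e_t\|_n\le2$ for $t\le T$.
This holds at $t=0$, so suppose that it holds up to some $t<T$.
Each of the first $t+1$ updates changes each $\ip{w_k,\tx_i}$ by at most $4\eta/\sqrt m$, so the total change is at most $\zeta$.
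Thus neurons outside $U_i$ keep their initial activation on $x_i$ up to time $t+1$.

The increment of $\ip{w_k,\tx_i}_+$ from time $t$ to $t+1$ equals the increment of $\ip{w_k,\tx_i}$ times some $\gamma_{k,i}\in[0,1]$.
For $k\notin U_i$ we can take $\gamma_{k,i}=\ind{\ip{w_{0,k},\tx_i}>0}$.
Consequently
\[
  f_{t+1}(x_i)-f_t(x_i)=-\frac\eta n\sum_{j=1}^n\hat\kappa_{ij}\,e_{t,j}~,\qquad
  \hat\kappa_{ij}=\frac{\ip{\tx_i,\tx_j}}{m}\sum_k\gamma_{k,i}\,\ind{\ip{w_{t,k},\tx_j}>0}~.
\]
By \eqref{eq:init}, $|\hat\kappa_{ij}-\kappa(x_i,x_j)|\le2(4\zeta+\zeta)=10\zeta$.
So the difference $q_t=f_t-h_t$ obeys, for $0\le i\le n$,
\begin{equation}
  \label{eq:difference}
  \Big|q_{t+1}(x_i)-q_t(x_i)+\frac\eta n\sum_{j=1}^n\kappa(x_i,x_j)q_t(x_j)\Big|\le20\eta\zeta~,
\end{equation}
and the same holds at all earlier times.
Since $I-\eta K$ is a contraction and $q_0=0$, we get $\|q_{t+1}\|_n\le20S\zeta\le1$.
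The residual of $h_{t+1}$ has norm at most $\|y\|_n\le1$.
Hence $\|e_{t+1}\|_n\le2$, which completes the induction.

Summing \eqref{eq:difference} at $i=0$ now gives $|q_t(x_0)|\le20S^2\zeta+20S\zeta\le n^{-1/2}$ for all $t\le T$.
Clipped predictions differ by at most $2$ when \eqref{eq:init} fails.
So the expectation of $\max_t([f_t](x_0)-[h_t](x_0))^2$ over the initialization is at most $2/n$.
Integrate over $x_0\sim P_X$ and over the sample.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:approx} (approximation)}
\label{sec:proof-approx}
\subsubsection{Lemmata: random hyperplane partitions}
Fix $Z\subset\sX$ with at most $n$ points.
Identify $(w,b)\in\R^D\times\R$ with the hyperplane whose two sides are $\{\ip{w,x}>b\}$ and its complement.
Let $\nu$ be $\sqrt{\pi/2}$ times the product of the standard Gaussian measure in $w$ and the Lebesgue measure in $b$.
A hyperplane \emph{cuts} a set if the set meets both of its sides.
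For $Q\subset Z$ put
\[
  \osc_Q(w)=\max_{x,x'\in Q}\ip{w,x-x'}~,\qquad W(Q)=\Big(\frac\pi2\E\osc_Q(w)^2\Big)^{1/2}~.
\]
The hyperplanes that cut $Q$ have measure $\sqrt{\pi/2}\,\E\osc_Q(w)\le W(Q)$.
For $Q=\{x,x'\}$ this measure equals $\|x-x'\|$.

Draw a Poisson process of hyperplanes with intensity $\tau\nu$.
Let $\sP_\tau$ be the partition of $Z$ in which two points share a cell when no hyperplane separates them.
By the preceding remark,
\begin{equation}
  \label{eq:poisson}
  \E k_{\sP_\tau}=k_\tau~.
\end{equation}
We couple the processes by superposition, so that $\sP_\tau$ refines $\sP_{\tau/2}$.
For $Q\in\sP_\tau$, let $Q^\uparrow\in\sP_{\tau/2}$ be the cell containing it, and put
\[
  \rho_Q=1/\tau+\diam Q^\uparrow~.
\]

\begin{lemma}[Width]
\label{lem:width}
There is an absolute constant $C_0\ge1$ such that, with $L=C_0\sqrt M$, every $Q\subset Z$ satisfies $W(Q)\le L\diam Q$.
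\end{lemma}
\begin{proof}
Let $\rho=\diam Q$.
For $\delta\le\rho$, the set $Q$ is covered by at most $\min\{n,(2\rho/\delta)^\Delta\}$ sets of diameter $\delta$.
Dudley's inequality \citep[Section 8.1]{vershynin2018} gives
\[
  \E\osc_Q(w)\le C\int_0^\rho\sqrt{\min\{\ln n,\ \Delta\ln(2\rho/\delta)\}}\,d\delta\le C\rho\sqrt M
\]
with absolute constants.
The function $\osc_Q$ is $\rho$-Lipschitz, so its variance is at most $\rho^2$ by the Gaussian Poincar\'e inequality.
\end{proof}

\begin{lemma}[Size and number of cells]
\label{lem:cells}
Let $1\le\tau\le1/(2Lr)$ and $p>0$, and let $Q(x)$ be the cell of $\sP_\tau$ containing $x\in Z$.
With $C_p$ depending only on $(p,d,V)$,
\[
  \E\rho_{Q(x)}^p\le C_p(M/\tau)^p~,\qquad
  \E\sum_{Q\in\sP_\tau}\rho_Q^p\le C_p(L\tau)^d(M/\tau)^p~.
\]
\end{lemma}
\begin{proof}
Let $\delta=1/(2L\tau)\in[r,1]$.
Choose a maximal subset of $Z$ with pairwise distances greater than $\delta$, and assign each point of $Z$ to a nearest chosen point.
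This splits $Z$ into deterministic \emph{pieces} $B$ with centers $z_B$ and radii at most $\delta$.
There are at most $N(\delta)\le V(2L\tau)^d$ pieces, and $W(B)\le1/\tau$ by Lemma~\ref{lem:width}.

Call two pieces \emph{linked} if some cell of $\sP_{\tau/2}$ meets both.
A hyperplane that separates $z_B$ from $z_{B'}$ and cuts neither piece separates $B$ from $B'$ entirely.
Such hyperplanes have measure at least $\|z_B-z_{B'}\|-2/\tau$.
Hence
\[
  \P(B\text{ and }B'\text{ are linked})\le\exp\big(1-\tfrac\tau2\|z_B-z_{B'}\|\big)~.
\]
Let $Y_B$ be the maximum of $\tau\|z_B-z_{B'}\|$ over the pieces $B'$ linked to $B$, which include $B$ itself.
Then
\[
  \E e^{Y_B/4}\le e\sum_{B'}\exp\big(-\tfrac\tau4\|z_B-z_{B'}\|\big)~.
\]
We bound the sum in two ways.
It is at most $n$.
Also, for each integer $j\ge1$, at most $(8Lj)^\Delta$ centers lie within distance $j/\tau$ of $z_B$.
Using $j^\Delta e^{-j/8}\le(8\Delta)^\Delta$, the sum is at most
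\[
  \sum_{j\ge1}(8Lj)^\Delta e^{-(j-1)/4}\le C(64L\Delta)^\Delta~.
\]
Since $L\le C_0\Delta$, the two bounds together give $\E e^{Y_B/4}\le e^{CM}$.
By Markov's inequality $\P(Y_B>4CM+u)\le e^{-u/4}$, and so $\E(1+Y_B)^p\le C_pM^p$ for every $p>0$.

If $Q\in\sP_\tau$ meets $B$, then every point of $Q^\uparrow$ is within $Y_B/\tau+\delta$ of $z_B$.
Thus $\rho_Q\le2(1+Y_B)/\tau$, which proves the first claim.

Let $H_B$ be the number of hyperplanes that cut $B$ at intensity $\tau$.
It is Poisson with mean at most $1$, so $\E4^{H_B}\le e^3$.
At most $2^{H_B}$ cells of $\sP_\tau$ meet $B$.
By the Cauchy--Schwarz inequality,
\[
  \E\sum_Q\rho_Q^p\le(2/\tau)^p\sum_B\E\big[2^{H_B}(1+Y_B)^p\big]\le C_p(L\tau)^d(M/\tau)^p~.\qedhere
\]
\end{proof}

The last lemma is needed only for $\beta>1$.
It bounds the cost of a polynomial on one cell.
Cells have different sizes, so we use the mixture
\[
  \bar k_\tau=\sum_{i\ge0}2^{-i-1}k_{\tau/2^i}~.
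\]

\begin{lemma}[Polynomials on a cell]
\label{lem:poly}
Let $z\in Q\subset Z$ and $\rho\ge\max\{1/\tau,\diam Q\}$.
For a tensor $A$ of order $a\ge0$, the function $x\mapsto\ip{A,(x-z)^{\otimes a}}$ on $Q$ has squared norm at most $\|A\|_{\Fr}^2\,(96\,\tau L^3\rho^3)^a$ with respect to the kernel $(\bar k_\tau)^a$.
\end{lemma}
\begin{proof}
Since $L\rho\ge1/\tau$, there is an integer $i\ge0$ for which $W=2^i/\tau$ lies in $[L\rho,2L\rho]$.
Then $W\ge W(Q)$, so the set $\Omega$ of hyperplanes that cut $Q$ has $\nu(\Omega)\le W$.
Define
\[
  \sigma_{w,b}(x)=\ind{\ip{w,x}>b}-\ind{\ip{w,z}>b}~,\qquad
  G(x,x')=\int\sigma_{w,b}(x)\sigma_{w,b}(x')\,d\nu~.
\]
The function $\sigma_{w,b}$ vanishes on $Q$ unless $(w,b)\in\Omega$.

We first compare $G$ with a Laplace kernel on $Q$.
In \eqref{eq:poisson} at intensity $1/W$, keep only the realizations in which exactly one hyperplane cuts $Q$.
The discarded terms are PSD, so
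\[
  k_{1/W}(x,x')\succeq\frac{e^{-\nu(\Omega)/W}}{W}\int_\Omega\ind{x,x'\text{ are on the same side}}\,d\nu\succeq\frac{G(x,x')}{eW}~.
\]
For the last step, the indicator is the sum of $\sigma_{w,b}(x)\sigma_{w,b}(x')$ and the PSD kernel $\ind{x,x'\text{ are both on the side of }z}$.

Next we compare the linear kernel with $G$.
Given $\alpha\in\R^Q$, put $v=\sum_x\alpha_x(x-z)$.
Because $\int\sigma_{w,b}(x)\,db=\ip{w,x-z}$,
\[
  \int_\Omega\ip{w,v}\sum_x\alpha_x\sigma_{w,b}(x)\,d\nu=\sqrt{\pi/2}\,\|v\|^2~.
\]
Moreover,
\[
  \int_\Omega\ip{w,v}^2d\nu=\sqrt{\pi/2}\,\E\big[\ip{w,v}^2\osc_Q(w)\big]\le\sqrt3\,\|v\|^2W~.
\]
The Cauchy--Schwarz inequality now gives $\|v\|^2\le2W\alpha^\top G\alpha$.
Together with $k_{1/W}\preceq2\tau W\bar k_\tau$, this shows that on $Q$
\[
  \ip{x-z,x'-z}\preceq6W^2k_{1/W}\preceq12\,\tau W^3\,\bar k_\tau\preceq96\,\tau L^3\rho^3\,\bar k_\tau~.
\]
The function in the statement has norm at most $\|A\|_{\Fr}$ with respect to the kernel $\ip{x-z,x'-z}^a$.
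The claim follows from (R1).
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:approx}}
If $2Lr>1$, take $g=0$, whose squared error is at most $\Lambda^2\le\Lambda^2(2Lr)^{2\beta}$.
Otherwise let $\tau_j=2^j$, and let $J\ge0$ be the largest integer with $\tau_J\le1/(2Lr)$.
Fix an ordering of $Z$, and let $z_Q$ be the first point of a cell $Q$.
Using the Taylor polynomials $p_z$ of $f$, define random functions on $Z$ by
\[
  F_{-1}=0~,\qquad F_j(x)=p_{z_Q}(x)\quad\text{for }x\in Q\in\sP_{\tau_j}\qquad(0\le j\le J)~.
\]
We take $g=\E F_J$ on $Z$, and extend it to an element of $\sH$ of minimal norm.

\paragraph{Controlling the error.}
By \eqref{eq:taylor}, Lemma~\ref{lem:cells}, and $\tau_J>1/(4Lr)$, every $x\in Z$ satisfies
\[
  |g(x)-f(x)|\le\Lambda\E\rho_{Q(x)}^\beta\le C\Lambda(MLr)^\beta~.
\]
The square of this is at most $C\Lambda^2M^{3\beta}r^{2s}$.

\paragraph{Controlling one scale.}
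Fix $j$ and write $\tau=\tau_j$.
On a cell $Q\in\sP_\tau$, the increment $F_j-F_{j-1}$ is the polynomial $p_{z_Q}-p_{z_{Q^\uparrow}}$ if $j\ge1$, and $p_{z_Q}$ if $j=0$.
Expand it at $z_Q$:
\[
  F_j(x)-F_{j-1}(x)=\sum_{a=0}^\ell\ip{A_{Q,a},(x-z_Q)^{\otimes a}}~,\qquad\|A_{Q,a}\|_{\Fr}\le\Lambda\rho_Q^{\beta-a}~.
\]
For $j\ge1$ the bound on the coefficients follows from \eqref{eq:taylor}, since $z_Q$ and $z_{Q^\uparrow}$ both lie in $Q^\uparrow$.
For $j=0$ it holds because $\rho_Q\ge1$.

Let $F_{j,a}$ be the random function that equals the term of degree $a$ on each cell.
By (R2) and Lemma~\ref{lem:poly}, its squared norm with respect to the random kernel $k_{\sP_\tau}(\bar k_\tau)^a$ is at most
\[
  C\Lambda^2\tau^aL^{3a}\sum_{Q\in\sP_\tau}\rho_Q^{2\beta+a}~.
\]
By \eqref{eq:poisson}, that kernel has expectation $k_\tau(\bar k_\tau)^a$.
This is a convex combination of Laplace kernels with parameters in $[\tau,(a+1)\tau]$, so it is dominated by $C\tau\kappa$ by Proposition~\ref{prop:kernel}(ii).
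Now (R3), (R1), and Lemma~\ref{lem:cells} give
\[
  \|\E F_{j,a}\|_\kappa^2\le C\Lambda^2\tau^{1+a}L^{3a}(L\tau)^d(M/\tau)^{2\beta+a}
  \le C\Lambda^2L^{3\ell+d}M^{2\beta+\ell}\,\tau^{d+1-2\beta}~.
\]

\paragraph{Summing over scales.}
Since $g=\sum_{j,a}\E F_{j,a}$ on $Z$, the triangle inequality yields
\[
  \|g\|_{\sH}^2\le C\Lambda^2L^{3\ell}M^{2\beta+\ell}\cdot L^d\Big(\sum_{j=0}^J\tau_j^{(d+1-2\beta)/2}\Big)^2~.
\]
The squared sum is at most $C(Lr)^{2\beta-d-1}$ if $2\beta<d+1$, at most $C\ln^2(e/r)$ if $2\beta=d+1$, and at most $C$ if $2\beta>d+1$.
In each case its product with $L^d$ is at most $CL^{2\beta}\chi(r)r^{2s-d-1}$.
Substituting $L=C_0\sqrt M$, we obtain
\[
  r^{d+1}\|g\|_{\sH}^2\le C\Lambda^2M^{3\beta+5\ell/2}\chi(r)\,r^{2s}~.
\]
Since $\ell<\beta$, the theorem follows. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:upper} (excess risk)}
\label{sec:proof-upper}
In this subsection $r=r_n$, so that $r^{-d}/n=r^{2s}$.

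\subsubsection{Lemmata: spectrum and error on the sample}
\begin{lemma}
\label{lem:spectrum}
Let $z_1,\dots,z_q\in\sX$, let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of $(\kappa(z_i,z_j)/q)_{i,j}$, and put $\sN(\lambda)=\sum_i\min\{1,\mu_i/\lambda\}$.
For all $\lambda\ge r^{d+1}/2$:
\begin{itemize}
\item[(i)] $\sN(\lambda)\le C\lambda^{-d/(d+1)}$.
\item[(ii)] In the empirical $L^2$ norm on $z_1,\dots,z_q$, the unit ball of $\sH$ is covered by at most $\exp(C\lambda^{-d/(d+1)})$ balls of radius $\sqrt\lambda$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Since $\sum_i\mu_i=1$, the claim is immediate for $\lambda\ge1/2$.
Otherwise let $\delta=(2\lambda)^{1/(d+1)}\in[r,1]$, and take one point $z\in\sX$ from each set of a minimal cover at scale $\delta$.
The functions $\kappa(z,\cdot)$ span a space of dimension at most $N(\delta)$.
By Proposition~\ref{prop:kernel}(i), each $\kappa(z_i,\cdot)$ is within squared distance $2\delta$ of this space.
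Principal components minimize the mean squared distance to a subspace of given dimension, so $\sum_{i>N(\delta)}\mu_i\le2\delta$.
Hence $\sN(\lambda)\le V\delta^{-d}+2\delta/\lambda=(V+4)\delta^{-d}$.

(ii) In the empirical norm, the unit ball of $\sH$ is a Euclidean ellipsoid $\sE$ with semi-axes $\sqrt{\mu_i}\le1$.
Write $\mathbb B(v,\delta)$ for a Euclidean ball.
The set $\sE\cap\mathbb B(0,\delta)$ lies in the ellipsoid with squared semi-axes $2\min\{\mu_i,\delta^2\}$, so its Gaussian width is at most $\delta\sqrt{2\sN(\delta^2)}$.
For $v\in\sE$, the set $\sE\cap\mathbb B(v,2\delta)$ is contained in $v+2(\sE\cap\mathbb B(0,\delta))$.
By Sudakov's inequality \citep[Section 7.4]{vershynin2018}, it is covered by at most $\exp(C\sN(\delta^2))$ balls of radius $\delta$ with centers in $\sE$.
Start from one ball of radius $2^j\sqrt\lambda\ge1$ and halve the radius repeatedly.
The logarithm of the size of the final cover is at most $C\sum_{j\ge0}\sN(4^j\lambda)$, and (i) bounds this by a geometric series.
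\end{proof}

\begin{lemma}
\label{lem:fixed}
Let $\epsilon^2=C(1+\Lambda^2)M^{6\beta}\chi(r)r^{2s}$ with a sufficiently large $C\ge1$.
Conditionally on any inputs $x_1,\dots,x_n\in\sX$, with probability at least $1-\exp(-r^{-d})$,
\[
  \|h_{T_n}-\fstar\|_n^2+r^{d+1}\|h_{T_n}\|_{\sH}^2\le\epsilon^2~.
\]
\end{lemma}
\begin{proof}
Write $t=T_n$ and $\lambda=1/(\eta t)\in[r^{d+1}/2,r^{d+1}]$.
Let $g$ be the approximant of $\fstar$ on $Z=\{x_1,\dots,x_n\}$ from Theorem~\ref{thm:approx}.
Identify functions with their vectors of values on the inputs, and put $b=\fstar-g$.
By linearity, $h_t=h_t^g+h_t^b+h_t^\ve$.

Let $\Sigma=\frac1n\sum_i\kappa(x_i,\cdot)\otimes\kappa(x_i,\cdot)$ be the empirical covariance operator on $\sH$.
The recursion gives $g-h_t^g=(I-\eta\Sigma)^tg$.
Since $\mu(1-\eta\mu)^{2t}\le\lambda$ on $[0,1]$,
\[
  \|h_t^g\|_{\sH}\le\|g\|_{\sH}~,\qquad\|h_t^g-g\|_n^2\le\lambda\|g\|_{\sH}^2~.
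\]
For the other two terms, \eqref{eq:filter} shows that every $v\in\R^n$ satisfies
\[
  \|h_t^v\|_n^2+\lambda\|h_t^v\|_{\sH}^2\le\tfrac2n\,v^\top\varphi_t(K)v~.
\]
For $v=b$, the right-hand side is at most $2\|b\|_n^2$.

Given the inputs, the $\ve_i$ are independent and centered, and each lies in an interval of length $2$.
They are therefore sub-Gaussian with parameter $1$.
For such vectors and any PSD matrix $A$, \citet{hsu2012} show that
\[
  \P\big(\ve^\top A\ve>\tr A+2\sqrt{u\tr(A^2)}+2u\|A\|_{\mathrm{op}}\big)\le e^{-u}~.
\]
Take $A=\varphi_t(K)$ and $u=r^{-d}$.
Here $\|A\|_{\mathrm{op}}\le1$, and $\tr A\le\sN(\lambda)\le Cr^{-d}$ by Lemma~\ref{lem:spectrum}(i).
So with the stated probability,
\[
  \|h_t-\fstar\|_n^2+\lambda\|h_t\|_{\sH}^2\le C\big(\|b\|_n^2+\lambda\|g\|_{\sH}^2+r^{-d}/n\big)~,
\]
and Theorem~\ref{thm:approx} bounds the right-hand side.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:upper}}
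To pass from the sample to the population we use Theorem 11.2 of \citet{gyorfi2002}.
For a class $\mathcal G$ of functions bounded in absolute value by $B$, it states that
\[
  \P\big(\exists\,\phi\in\mathcal G:\ \|\phi\|_2>2\|\phi\|_n+u\big)\le3\,\E\mathsf N\big(\sqrt2u/24\big)\exp\Big(-\frac{nu^2}{288B^2}\Big)~,
\]
where $\mathsf N(\cdot)$ is the covering number of $\mathcal G$ in the empirical $L^2$ norm on $2n$ independent inputs.
Apply it with $B=2$ to the deterministic class
\[
  \mathcal G=\big\{[h]-\fstar:\ \|h\|_{\sH}\le\epsilon\,r^{-(d+1)/2}\big\}~.
\]
Clipping is a contraction, so Lemma~\ref{lem:spectrum}(ii) with $\lambda=r^{d+1}$ gives $\ln\mathsf N(\epsilon)\le Cr^{-d}$.
Also $n\epsilon^2\ge r^{-d}$.
Hence for $u=C_1\epsilon$ with $C_1$ large enough, the probability above is at most $3\exp(-r^{-d})$.

On the event of Lemma~\ref{lem:fixed}, the function $[h_{T_n}]-\fstar$ belongs to $\mathcal G$.
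Its empirical norm is at most $\epsilon$, because $|\fstar|\le1$.
Therefore
\[
  \E\|[h_{T_n}]-\fstar\|_2^2\le(2+C_1)^2\epsilon^2+16\exp(-r^{-d})\le C\epsilon^2~.
\]
By Lemma~\ref{lem:coupling}, $\E\|[f_{T_n}]-\fstar\|_2^2\le2C\epsilon^2+4/n$.
Since $1/n\le\epsilon^2$, the proof is complete. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:saturation} (saturation)}
\label{sec:proof-saturation}
In this subsection constants depend on $(d,D)$.
The distribution consists of a cluster that carries only noise and one rare input that carries the signal.
GD fits the noise before it learns the rare input.

\paragraph{The cluster.}
For $r\in(0,1]$ put $N=\lceil r^{-d}\rceil$, $q=D-2\ge d$, and $k=\lceil N^{1/q}\rceil\le4/r$.
Choose $N$ points of the grid $\frac{r}{8\sqrt q}\{1,\dots,k\}^q$, which lies in the ball of radius $1/2$.
Map them to $\Sph$ by $v\mapsto(v,\sqrt{1-\|v\|^2},0)$, and call the image $Z_r$.
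The map is bi-Lipschitz on that ball, so the points of $Z_r$ are $cr$-separated.
For $\delta\le r$, the set $Z_r$ is covered by $N\le2\delta^{-d}$ singletons.
For $r\le\delta\le1$, it is covered by at most
\[
  C(1+kr/\delta)^q\le C\big(1+N(r/\delta)^q\big)\le C\delta^{-d}
\]
sets of diameter $\delta$.
Thus $\sX=Z_r\cup\{e_D\}$ satisfies Assumption~\ref{ass:inputs} at all resolutions, with $V$ independent of $r$.

On a $cr$-separated subset of $\R^D$, a volume argument shows that the Gaussian kernel matrix $(e^{-t\|x-x'\|^2})$ has off-diagonal row sums at most $1/2$ for all $t\ge C/r^2$.
It then dominates $I/2$.
Integrating over these $t$ in \eqref{eq:mixture} and using Proposition~\ref{prop:kernel}(ii), we get
\begin{equation}
  \label{eq:lmin}
  (\kappa(x,x'))_{x,x'\in\sX}\succeq c\,r\,I~.
\end{equation}

\paragraph{The distribution.}
Take $r=n^{-1/(2d+1)}$, so that $N/n\ge r^{d+1}$ and $N^2\le4nr$.
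Give $e_D$ the mass $p=c_1N/n$, where $c_1\in(0,1]$ is chosen below, and spread the remaining mass uniformly on $Z_r$.
For large $n$, every atom has mass at least $p$.
The regression function is $0$ on $Z_r$ and $1/2$ at $e_D$.
Let the noise be uniform on $\{\pm1/2\}$ and independent of the inputs.

The expected count of every atom is at least a constant times a positive power of $n$.
By the Chernoff bound, with probability tending to one, all empirical frequencies are within a factor of $2$ of the masses.
On this event $\|\fstar\|_n^2\le c_1N/n$.
The nonzero eigenvalues of $K$ are those of the matrix in \eqref{eq:lmin}, multiplied on both sides by the diagonal matrix of square roots of the frequencies.
So $K$ has rank $N+1$, and its $N$ largest eigenvalues are at least $cr/N$, with $c$ independent of $c_1$.

Let $\Pi$ project onto the range of $K$, and let $\Pi'$ project onto its top $N$ eigenvectors.
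For a projection of rank $j$, the squared Euclidean norm of the projected noise has mean $j/4$ and variance at most $j/8$.
By Chebyshev's inequality, with probability tending to one we also have
\[
  \|\Pi\ve\|_n^2\le N/n~,\qquad\|\Pi'\ve\|_n^2\ge N/(9n)~.
\]
We now work on the intersection of these events, which does not depend on $\eta$ or $t$.

\paragraph{Early iterates.}
Suppose that $\eta t\le n/(64N)$.
By \eqref{eq:filter},
\[
  h_t(e_D)^2\le\|h_t\|_{\sH}^2\le\eta t\,\|\Pi y\|_n^2\le\eta t\cdot4N/n\le1/16~.
\]
The error at $e_D$ is at least $1/4$, so $\|[h_t]-\fstar\|_2^2\ge p/16$.

\paragraph{Late iterates.}
Suppose that $\eta t>n/(64N)$.
Each of the top $N$ eigenvalues $\mu$ satisfies $\eta t\mu\ge cnr/N^2\ge c/4$.
Hence $\varphi_t(\mu)\ge1-e^{-\eta t\mu}\ge c_2$, where $c_2\in(0,1)$ does not depend on $c_1$.
Choose $\sqrt{c_1}=c_2/6$.
By \eqref{eq:filter},
\[
  \|h_t-\fstar\|_n\ge\|\varphi_t(K)\ve\|_n-\|\fstar\|_n\ge\Big(\frac{c_2}{3}-\sqrt{c_1}\Big)\sqrt{N/n}=\sqrt p~.
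\]
If $|h_t|\le1$ on $\sX$, clipping has no effect and the excess risk is at least $p/2$.
Otherwise $[h_t]=\pm1$ at some atom, and that atom alone contributes at least $p/4$.

\paragraph{Conclusion.}
For large $n$ we have shown that $\E\inf_t\|[h_t]-\fstar\|_2^2\ge p/32$.
By Lemma~\ref{lem:coupling},
\[
  \E\min_{t\le T}\|[f_t]-\fstar\|_2^2\ge\frac{p}{64}-\frac2n\ge c\,n^{-\frac{d+1}{2d+1}}
\]
for all $n\ge n_0$. \hfill$\square$

\begin{thebibliography}{99}
\small
\bibitem[Bach(2017)]{bach2017}
F.~Bach. Breaking the curse of dimensionality with convex neural networks. \emph{JMLR}, 18, 2017.

\bibitem[Balog et~al.(2016)]{balog2016}
M.~Balog, B.~Lakshminarayanan, Z.~Ghahramani, D.~M. Roy, and Y.~W. Teh. The Mondrian kernel. In \emph{UAI}, 2016.

\bibitem[Bickel and Li(2007)]{bickel2007}
P.~J. Bickel and B.~Li. Local polynomial regression on unknown manifolds. \emph{IMS Lecture Notes--Monograph Series}, 54, 2007.

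\bibitem[Bietti and Bach(2021)]{bietti2021}
A.~Bietti and F.~Bach. Deep equals shallow for ReLU networks in kernel regimes. In \emph{ICLR}, 2021.

\bibitem[Chen and Xu(2021)]{chenxu2021}
L.~Chen and S.~Xu. Deep neural tangent kernel and Laplace kernel have the same RKHS. In \emph{ICLR}, 2021.

\bibitem[Chen et~al.(2022)]{chen2022}
M.~Chen, H.~Jiang, W.~Liao, and T.~Zhao. Nonparametric regression on low-dimensional manifolds using deep ReLU networks: function approximation and statistical recovery. \emph{Information and Inference}, 11, 2022.

\bibitem[Du et~al.(2019)]{du2019}
S.~S. Du, X.~Zhai, B.~P\'oczos, and A.~Singh. Gradient descent provably optimizes over-parameterized neural networks. In \emph{ICLR}, 2019.

\bibitem[Fuselier and Wright(2012)]{fuselier2012}
E.~Fuselier and G.~B. Wright. Scattered data interpolation on embedded submanifolds with restricted positive definite kernels: Sobolev error estimates. \emph{SIAM J. Numer. Anal.}, 50, 2012.

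\bibitem[Geifman et~al.(2020)]{geifman2020}
A.~Geifman, A.~Yadav, Y.~Kasten, M.~Galun, D.~Jacobs, and R.~Basri. On the similarity between the Laplace and neural tangent kernels. In \emph{NeurIPS}, 2020.

\bibitem[Gy\"orfi et~al.(2002)]{gyorfi2002}
L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak, and H.~Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.

\bibitem[Hamm and Steinwart(2021)]{hamm2021}
T.~Hamm and I.~Steinwart. Adaptive learning rates for support vector machines working on data with low intrinsic dimension. \emph{Ann. Statist.}, 49, 2021.

\bibitem[Hsu et~al.(2012)]{hsu2012}
D.~Hsu, S.~M. Kakade, and T.~Zhang. A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electron. Commun. Probab.}, 17, 2012.

\bibitem[Hu et~al.(2021)]{hu2021}
T.~Hu, W.~Wang, C.~Lin, and G.~Cheng. Regularization matters: a nonparametric perspective on overparametrized neural network. In \emph{AISTATS}, 2021.

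\bibitem[Jacot et~al.(2018)]{jacot2018}
A.~Jacot, F.~Gabriel, and C.~Hongler. Neural tangent kernel: convergence and generalization in neural networks. In \emph{NeurIPS}, 2018.

\bibitem[Jiao et~al.(2023)]{jiao2023}
Y.~Jiao, G.~Shen, Y.~Lin, and J.~Huang. Deep nonparametric regression on approximate manifolds: nonasymptotic error bounds with polynomial prefactors. \emph{Ann. Statist.}, 51, 2023.

\bibitem[Kpotufe(2011)]{kpotufe2011}
S.~Kpotufe. $k$-NN regression adapts to local intrinsic dimension. In \emph{NeurIPS}, 2011.

\bibitem[Kpotufe and Dasgupta(2012)]{kpotufe2012}
S.~Kpotufe and S.~Dasgupta. A tree-based regressor that adapts to intrinsic dimension. \emph{J. Comput. System Sci.}, 78, 2012.

\bibitem[Kuzborskij and Szepesv\'ari(2022)]{ks2022}
I.~Kuzborskij and Cs.~Szepesv\'ari. Learning Lipschitz functions by GD-trained shallow overparameterized ReLU neural networks. arXiv:2212.13848, 2022.

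\bibitem[Nagler and Langer(2026)]{nagler2026}
T.~Nagler and S.~Langer. Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension. arXiv:2602.03539, 2026.

\bibitem[Nakada and Imaizumi(2020)]{nakada2020}
R.~Nakada and M.~Imaizumi. Adaptive approximation and generalization of deep neural network with intrinsic dimensionality. \emph{JMLR}, 21, 2020.

\bibitem[O'Reilly and Tran(2022)]{oreilly2022}
E.~O'Reilly and N.~M. Tran. Stochastic geometry to generalize the Mondrian process. \emph{SIAM J. Math. Data Sci.}, 4, 2022.

\bibitem[Plan and Vershynin(2014)]{plan2014}
Y.~Plan and R.~Vershynin. Dimension reduction by random hyperplane tessellations. \emph{Discrete Comput. Geom.}, 51, 2014.

\bibitem[Rahimi and Recht(2007)]{rahimi2007}
A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. In \emph{NeurIPS}, 2007.

\bibitem[Raskutti et~al.(2014)]{raskutti2014}
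G.~Raskutti, M.~J. Wainwright, and B.~Yu. Early stopping and non-parametric regression: an optimal data-dependent stopping rule. \emph{JMLR}, 15, 2014.

\bibitem[Rosa et~al.(2023)]{rosa2023}
P.~Rosa, V.~Borovitskiy, A.~Terenin, and J.~Rousseau. Posterior contraction rates for Mat\'ern Gaussian processes on Riemannian manifolds. In \emph{NeurIPS}, 2023.

\bibitem[Schmidt-Hieber(2019)]{schmidthieber2019}
J.~Schmidt-Hieber. Deep ReLU network approximation of functions on a manifold. arXiv:1908.00695, 2019.

\bibitem[Takhanov(2026)]{takhanov2026}
R.~Takhanov. On the intrinsic dimensions of data in kernel learning. arXiv:2601.16139, 2026.

\bibitem[Tsybakov(2009)]{tsybakov2009}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Vershynin(2018)]{vershynin2018}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Yang and Li(2024)]{yang2024}
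Y.~Yang and P.~Li. Gradient descent finds over-parameterized neural networks with sharp generalization for nonparametric regression. arXiv:2411.02904, 2024.

\bibitem[Zhang et~al.(2023)]{zhang2023}
Z.~Zhang, M.~Chen, M.~Wang, W.~Liao, and T.~Zhao. Effective Minkowski dimension of deep nonparametric regression: function approximation and statistical theories. In \emph{ICML}, 2023.
\end{thebibliography}

\appendix
\section{Minor proofs}
\label{app:minor}
\begin{proof}[Proof of Proposition~\ref{prop:minimax}]
Both parts use the same reduction.
Let $P_X$ be uniform on $N$ points $z_1,\dots,z_N$.
Let the target at $z_i$ take the values $\pm1$ with mean $\sigma_ia$, where $\sigma\in\{\pm1\}^N$ is unknown, $a\le1/2$, and $na^2\le N$.
If two sign vectors differ in one coordinate, the Kullback--Leibler divergence between the laws of the sample is $O(na^2/N)=O(1)$.
By Assouad's lemma \citep[Theorem 2.12]{tsybakov2009}, every estimator errs on a constant fraction of the signs in expectation, for some $\sigma$.
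Hence the minimax excess risk is at least an absolute constant times $a^2$.

(i) Take $r=n^{-1/(2\beta+d)}$ and the $cr$-separated set $Z_r$ of Section~\ref{sec:proof-saturation}, with $N=\lceil r^{-d}\rceil$.
Place smooth bumps with disjoint supports, radius of order $r$, and heights $\sigma_ia$ at its points.
Their sum belongs to $\sC(\beta,1)$ if $a=c'r^\beta$ with $c'=c'(d,D,\beta)\le1/2$ small enough.
Then $na^2\le N$, and $a^2$ is of order $n^{-2\beta/(2\beta+d)}$.

(ii) Take $r=n^{-1/(2d+2)}$ and $N=\lceil r^{-d}\rceil$, so that $N<D$ for large $n$.
Let $z_i=re_i+\sqrt{1-r^2}\,e_D$.
This set has $N$ points and diameter $\sqrt2r$, so it satisfies Assumption~\ref{ass:inputs} at all resolutions with $V=2^{1+d/2}$.
The linear function $x\mapsto\frac{1}{2\sqrt N}\sum_{i\le N}\sigma_i\ip{e_i,x}$ belongs to $\sC(\beta,1)$ for every $\beta$, and equals $\sigma_ia$ at $z_i$ with $a=r/(2\sqrt N)$.
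Again $na^2\le N$, and $a^2\ge r^{d+2}/8=\frac18n^{-(d+2)/(2d+2)}$.
\end{proof}

\end{document}
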